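# GRAPH CONVOLUTIONAL NETWORKS LEARN COMMUNITY DETECTION FROM RANDOM LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning guarantees for graph convolutional networks (GCNs) on the stochastic block model assume that the training data contain communities. We ask what is learned when they do not. We take the two-layer ReLU network of Lu (2022), whose inputs are the revealed labels, and train it on one Erdős–Rényi graph labeled by coin flips. We prove that by the time it has fitted this noise, the network has become an optimal community detector. With no further training, it attains the exact recovery threshold of the symmetric two-community block model, assortative or disassortative, on test graphs of unbounded size. The cause is label leakage: each training label returns to its own vertex along walks of length two. If the leak is removed, the expected test accuracy is exactly one half. The proof follows the non-convex gradient flow of both layers from a standard Gaussian initialization.

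## 1 INTRODUCTION

A standard way to check what a neural network takes from its data is to randomize the labels and train again (Zhang et al., 2017). A large network memorizes the random labels, a small one fails to fit them, and neither should be able to solve the original task. Random labels can shape the first layer in ways that speed up later training (Maennel et al., 2020), but that later training is still needed.

Lu (2022) proved that a two-layer GCN trained on a stochastic block model (SBM) learns to detect its communities. Every leading term of the weight gradients in that analysis is proportional to the gap between the two edge probabilities. It is natural to conclude that the community structure of the training graph is what teaches the network.

We apply the randomization test to this model, and both usual expectations fail. Although it has far fewer parameters than labels, the network fits at least 84% of the random labels. It then solves the original task down to the information-theoretic threshold.

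### 1.1 Graph neural networks with label inputs

Feeding known labels to a graph neural network is common practice. A label can then leak into its own prediction, which Hu et al. (2025) call the *echo effect*. The leak is regarded as a source of overfitting, and is removed by masking labels or deleting diagonal terms (Shi et al., 2021; Wang et al., 2022). In our setting it is the only signal present, and it is sufficient.

Two earlier works show that message passing can be useful without being trained. Yang et al. (2023) train on true labels without the graph and add message passing at test time. Sato (2024) sets weights by hand so that the network imitates label propagation. Our weights start at random and see no meaningful label.

On block models, Baranwal et al. (2021) prove out-of-distribution guarantees for a linear graph convolution. Wang & Wang (2024) show that a linear graph convolution with tuned self-loops reaches the exact recovery threshold of the contextual SBM. Chen et al. (2026) transfer link-prediction pretraining to community detection. All of these train on data with communities.

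For the nonlinear network studied here, Lu (2022) assumes degrees of order $\log^3 n$ and the same assortative parameters in training and testing. We reach the sharp threshold at degree of order $\log n$, with one network for all parameters, from training data that carry no information about the task.

## 2 MAIN RESULTS

The graph $\mathrm{SBM}(n,p,q)$ has two communities of size $n/2$. Edges appear independently, with probability $p$ inside a community and $q$ across. Let $A$ be the adjacency matrix, and put $d=n(p+q)/2$ and $\hat A=(A+I)/d$. Each graph is normalized by its own $d$.

Write $s_x=\pm1$ for the label of a revealed vertex $x$, and $s_x=0$ if $x$ is unrevealed. The corresponding row of the input $X$ is $(1,0)$, $(0,1)$ or $(0,0)$. The model is Lu's version of the GCN of Kipf & Welling (2017):
$$\operatorname{softmax}\big(\hat A\,\phi(\hat AXW^{(0)})\,W^{(1)}+\text{bias}\big),$$
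where $\phi$ is the ReLU and there are $h$ hidden neurons. The difference of the two logits has the form
$$\Delta=\hat A\,F(m,g)+B,\qquad m=\hat A|s|,\quad g=\hat As.\tag{1}$$
Here $B$ is a scalar, and $F$ is a function of two real variables that is determined by the weights and applied at each vertex. The prediction at $x$ is the sign of $\Delta_x$.

As in Lu (2022, Appendix B), the loss $L$ is the mean cross-entropy over the revealed vertices. Lu's coordinate descent alternates between optimizing the bias and taking a gradient step in the weights. We study its small-step limit, the *training flow*: the bias is kept optimal while both weight matrices follow the gradient flow of $L$.

**Assumption 2.1** (Training on noise). *Fix $\lambda\in(0,1]$ and $\iota>0$.*

- *The training graph is one sample of $\mathrm{SBM}(n,p,q)$ with $d=n^{o(1)}$. The Erdős–Rényi case $p=q$ is allowed.*
- *The labels are independent fair coins, independent of the graph. Each is revealed independently with probability $\lambda$.*
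- *The width satisfies $d^{\iota}\log n\le h=o(d)$, and the initial weights are independent $N(0,1)$ variables.*

For example, one may take Lu's degree $d\asymp\log^3n$ and $h\asymp\log^2n$.

Let $\ell(y)=\log(1+e^{-y})$, and let $G$ be a standard normal variable with distribution function $\Phi$.

**Theorem 2.2.** *Under Assumption 2.1, for every $\delta>0$ there are $c>0$ and $\epsilon_n\to0$ such that the following holds for large $n$ with probability at least $1-\delta$. Every solution of the training flow, at every time $t\in[3d\log d,\ d^{1+c}]$, has these properties.*

1. *It fits the noise. The training loss is within $\epsilon_n$ of $\mathbb E\,\ell(2/\lambda+2G/\sqrt\lambda)$, and the training accuracy is within $\epsilon_n$ of $\Phi(1/\sqrt\lambda)$.*

2. *It computes two-step label propagation. With $K=d/\lambda$,*
$$|F(m,g)-Kg|\le\epsilon_nKm\quad\text{for all real }|g|\le m,\qquad |B|\le\epsilon_nK.$$

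3. *It detects communities. Fix distinct $a,b>0$ and $\lambda'\in(0,1)$. Apply the frozen network to $\mathrm{SBM}(n',aD/n',bD/n')$, with each true community label revealed with probability $\lambda'$. As $n'\to\infty$ with $1\ll D\ll n'$, an unrevealed vertex is misclassified with probability at most*
$$\exp\Big(-\Big[\tfrac12(\sqrt a-\sqrt b)^2-C\epsilon_n-o(1)\Big]D\Big),\qquad C=C(a,b,\lambda').$$
*In particular, if $D=\log n'$, $(\sqrt a-\sqrt b)^2>2$ and $n$ is large enough, then all unrevealed vertices are classified correctly with probability tending to one.*

*Remark.* Exact recovery is impossible when $(\sqrt a-\sqrt b)^2<2$ (Abbe et al., 2016; Mossel et al., 2016), even with a constant fraction of the labels revealed (Saad & Nosratinia, 2018). The exponent in part 3 matches the minimax exponent of Zhang & Zhou (2016). The required training size and width do not depend on $n'$.

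The theorem does not rely on stopping before the noise is fitted. By Corollary 4.3, no network with weights of comparable norm has a loss smaller by more than $o(1)$. The time window extends past this point by a power of $d$.

A control experiment identifies the cause.

**Proposition 2.3.** *Suppose the loss is instead averaged over a fixed set of vertices whose coin-flip labels are withheld from $X$. After any number of epochs of coordinate descent, the expected accuracy on any independent test problem is exactly $1/2$, with ties broken at random.*

## 3 PRELIMINARIES

Let $(\alpha_i,\alpha_i')$ be the $i$-th column of $W^{(0)}$ and $(\beta_i,\beta_i')$ the $i$-th row of $W^{(1)}$. We describe neuron $i$ by
$$\theta_i=(u_i,v_i,z_i)=\tfrac1{\sqrt2}(\alpha_i+\alpha_i',\ \alpha_i-\alpha_i',\ \beta_i-\beta_i'),\qquad w_i=(u_i,v_i).$$
The remaining coordinate $\beta_i+\beta_i'$ does not affect $\Delta$. The change of variables is orthogonal, so it preserves the initialization and the flow. It gives
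$$F(m,g)=\sum_i z_i\,\phi(u_im+v_ig).$$
We write $|\theta|^2=\sum_i|\theta_i|^2$.

Let $N$ be the number of revealed vertices, $\langle f\rangle$ the average of $f$ over them, and $\|f\|=\langle f^2\rangle^{1/2}$. The loss and the *residual* are
$$L=\langle\ell(s\Delta)\rangle=\log2-\tfrac12\langle s\Delta\rangle+\langle\log\cosh(\Delta/2)\rangle,\qquad r=\tfrac12\big(s-\tanh(\Delta/2)\big).\tag{2}$$
Optimality of the bias means that $\langle r\rangle=0$.

We use the time $\tau=t/d$. A solution of the training flow is an absolutely continuous path satisfying, almost everywhere,
$$\dot z_i=d\langle r\,\hat A\phi(u_im+v_ig)\rangle,\qquad \dot u_i=dz_i\langle r\,\hat A(\xi_im)\rangle,\qquad \dot v_i=dz_i\langle r\,\hat A(\xi_ig)\rangle.\tag{3}$$
Here $\xi_{i,y}\in[0,1]$ is any subgradient of $\phi$ at $u_im_y+v_ig_y$.

The right side of (3) is upper semicontinuous, has compact convex values, and grows at most linearly. Hence solutions exist for all time, and as the step size vanishes, coordinate descent converges to solutions along subsequences (Aubin & Cellina, 1984). Parts 2 and 3 of Theorem 2.2 therefore also hold for sufficiently small steps, with $2\epsilon_n$ in place of $\epsilon_n$.

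An absolutely continuous function has derivative zero almost everywhere on its zero set. So the chain rule holds for every choice of $\xi$, and gives
$$\dot L=-|\dot\theta|^2/d,\qquad z_i^2-|w_i|^2=\text{constant}.\tag{4}$$
The second identity is the usual balancedness law (Du et al., 2018).

Two features of a vertex are central:
$$\zeta=d\,\hat A^2s\quad(\text{the echo}),\qquad\chi=\sqrt d\,(\hat A^2|s|-\lambda)\quad(\text{the degree fluctuation}).$$
Since $\hat A$ is symmetric, every vector $f$ satisfies
$$\langle s\,\hat Af\rangle=\frac1N\sum_yg_yf_y.\qquad\text{In particular,}\quad\langle s\zeta\rangle=\frac dN\sum_yg_y^2\ge0.\tag{5}$$
Thus two-step propagation correlates nonnegatively with the training labels, whatever they are. This is the signal that the network follows.

Constants $C,c$ and the $O(\cdot)$ notation may depend on $\lambda,\iota,\delta$, but not on $n$ or on time. We always take $n$ large.

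Section 4 describes the initialization and the data. Section 5 follows the neurons until the noise is fitted, and Section 6 proves the main theorem. Section 7 lists open questions. The remaining proofs are in the appendix.

## 4 CONCENTRATION AND DECOMPOSITION OF OUTPUT

### 4.1 Classification of neurons

Like Lu (2022), we sort the neurons into three types, although our types are different. Put $\nu_i=|\theta_i(0)|$ and $\kappa=d^{-\iota/4}$.

**Definition 1.** Neuron $i$ is **linear** if $u_i(0)>\kappa\nu_i$, **silent** if $u_i(0)<-\kappa\nu_i$, and **marginal** otherwise. Let $I_+=\{i:u_i(0)>0\}$.

We also put $S=\sum_iz_i\phi(u_i)$.

**Lemma 4.1.** *With probability at least $1-\delta/2$,*
$$\sum_i\nu_i^2\le Ch,\qquad\sum_{\rm marginal}\nu_i^2\le C\kappa h,\qquad|S(0)|\le C\sqrt h,$$
*and, for all four choices of signs,*
$$\sum_{I_+}\theta_i(0)\theta_i(0)^\top=\frac h2I+O(\sqrt h),\qquad\sum_{I_+}\phi\big(\pm z_i(0)\pm v_i(0)\big)^2=\frac h2+O(\sqrt h).$$

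### 4.2 Concentration and decomposition

For $w=(u,v)$, define
$$\psi_w(m,g)=\phi(um+vg)-\phi(u)m,\qquad\Psi_w=\hat A\psi_w(m,g).$$
Note that $|\psi_w|\le|v||g|$. Let $\Delta^*=2\zeta/\lambda$, and let $L^*$ and $r^*$ be its loss and residual.

**Theorem 4.2.** *With probability $1-o(1)$ the training data satisfy the following.*

- *(a) Every vertex has $m_y>0$ and $|g_y|\le\omega m_y$, where $\omega=C\sqrt{(\log n)/d}$.*
- *(b) The empirical law of $(s,\chi,\zeta)$ on the revealed vertices is within Lévy–Prokhorov distance $o(1)$ of the law of $(\sigma,\lambda G',\sigma+\sqrt\lambda G)$. Here $\sigma$ is a fair sign and $G,G'$ are standard normal, all independent. Also $\|\chi\|+\|\zeta\|\le C$.*
- *(c) $|\langle s\rangle|+|\langle s\chi\rangle|\le1/d$ and $|\langle s\zeta\rangle-1|\le2/d$.*
- *(d) For every $w$ there is a number $k_w$ with $|k_w|\le C|v|/\sqrt d$ and $\|\Psi_w-k_w\|\le C|v|/d$.*
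- *(e) $|\langle r^*f\rangle|\le Cd^{-1/2}$ for $f\in\{1,\chi,\zeta\}$, and $|\langle r^*(\Psi_w-k_w)\rangle|\le C|v|d^{-3/2}$ for every $w$.*

From now on we assume the conclusions of Lemma 4.1 and Theorem 4.2. The rest of the analysis of training is deterministic.

Part (a) shows why a small loss cannot by itself imply the main theorem. Training evaluates $F$ only in the thin wedge $|g|\le\omega m$, whereas a test graph has $|g|/m\approx|a-b|/(a+b)$. The values that matter at test time are fixed by the trajectory.

The output of any network splits as
$$\Delta=B'+\frac S{\sqrt d}\chi+\Xi,\qquad B'=B+\lambda S+\sum_iz_ik_{w_i},\qquad\Xi=\sum_iz_i(\Psi_{w_i}-k_{w_i}).\tag{6}$$
By (d), $\|\Xi\|\le C|\theta|^2/d$.

**Corollary 4.3.** *If $|\theta|^2=O(d)$ and $L\le\log2+O(h/d)$, then*
$$|B'|+\frac{|S|}{\sqrt d}+\|\Delta\|\le C\sqrt{\frac{|\theta|^2+h}d},\qquad L\ge\log2-C\frac{|\theta|^2+1}d.\tag{7}$$
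*Moreover,*
$$L-L^*=\langle\mathcal R\rangle+O(d^{-1/2}),\qquad\mathcal R:=\ell(s\Delta)-\ell(s\Delta^*)+r^*(\Delta-\Delta^*)\ge0.\tag{8}$$
*Consequently every network with $|\theta|^2=O(d)$ has $L\ge L^*-O(d^{-1/2})$. The bound $L\le\log2+O(h/d)$ holds throughout training.*

**Corollary 4.4.** *For $\eta\in\mathbb R^3$, let $\mathcal L(\eta)$ be the loss of $\eta_0+\eta_1\chi+\eta_2\zeta$. Then $\mathcal L(\eta)\ge c_\lambda|\eta|$, where $c_\lambda>0$ depends only on $\lambda$. On each bounded ball, $\mathcal L$ is strongly convex uniformly in $n$. At $\eta^*=(0,0,2/\lambda)$ its gradient is $O(d^{-1/2})$.*

## 5 DYNAMICS OF PARAMETERS

Put $P=\langle r\zeta\rangle$ and $Q=\sqrt d\,\langle r\chi\rangle$. A neuron with $u<-\omega|v|$ is inactive at every training vertex and does not move. A neuron with $u>\omega|v|$ is active at every training vertex, so (3) becomes
$$\dot u=Qz,\qquad\dot v=Pz,\qquad\dot z=Qu+Pv.\tag{9}$$
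These are the hyperbolic equations of a two-layer linear network (cf. Saxe et al., 2014).

Let $R(\tau)$ be the fundamental matrix of (9), with $R(0)=I$, and let $\mathbf n=(U,V,\gamma)^\top$ be its third column. The system preserves $u^2+v^2-z^2$. With $\Sigma=\operatorname{diag}(1,1,-1)$, it follows that
$$R\Sigma R^\top=\Sigma,\qquad RR^\top=\Sigma+2\mathbf n\mathbf n^\top,\qquad\gamma=\sqrt{1+U^2+V^2},\qquad\|R\|_{\rm op}\le2\gamma.\tag{10}$$

By (5) and Theorem 4.2(c), $P$ starts near $1/2$, which drives $v$ and $z$ to align and grow. There are two obstacles. The degree term $Q$ could move the $u_i$ and change the activation pattern. The marginal neurons, whose kinks may lie among the data, could outgrow the others. The next theorem rules out both.

**Theorem 5.1.** *There are a constant $c_2>0$ and a time $\tau_*\le3\log d$ at which the following hold.*

- *(a) Silent neurons have not moved, linear neurons satisfy $\theta_i=R\theta_i(0)$, and $\sum_{\rm marginal}|\theta_i|^2=o(d)$.*
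- *(b) $h\gamma^2=(2/\lambda+o(1))d$. The first row of $R$ is $(1,0,0)+o(1)$. For some sign $\varsigma$, both other rows are $\gamma\,[(0,\varsigma,1)+o(1)]$.*
- *(c) $L\le L^*+d^{-c_2}$.*

## 6 LEARNING GUARANTEE

We first record that approximate two-step propagation is enough at test time. The two layers imitate the familiar scheme of a rough estimate followed by a neighborhood vote (Abbe et al., 2016; Mossel et al., 2016).

**Theorem 6.1.** *Let $K>0$ and $\epsilon\in(0,1)$. Suppose that $|F(m,g)-Kg|\le\epsilon Km$ whenever $|g|\le m$, and that $|B|\le\epsilon K$. Then the error bound in part 3 of Theorem 2.2 holds with $\epsilon$ in place of $\epsilon_n$.*

*Proof of Theorem 2.2.* Put $\vartheta_i=z_i(0)+\varsigma v_i(0)$. Define a reference network by $\theta_i^\circ=\gamma(\tau_*)(0,\vartheta_i,\vartheta_i)$ for $i\in I_+$, and $\theta_i^\circ=0$ otherwise. Since $h=o(d)$, we have $\gamma(\tau_*)\to\infty$. Theorem 5.1 and Lemma 4.1 then give
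$$|\theta^\circ|=O(\sqrt d),\qquad|\theta(\tau_*)-\theta^\circ|=o(\sqrt d).$$
By the last estimate of Lemma 4.1, the reference network computes
$$F^\circ(m,g)=\gamma(\tau_*)^2\,g\sum_{i\in I_+:\ \vartheta_ig>0}\vartheta_i^2=(1+o(1))\frac d\lambda\,g.$$

Next we show that the weights barely move after $\tau_*$. Let $c=\frac12\min(c_2,\frac12)$ and $\tau_*\le\tau\le d^c$. As long as $|\theta(\tau)-\theta(\tau_*)|\le\sqrt d$, Corollary 4.3 applies. By Cauchy–Schwarz and (4),
$$|\theta(\tau)-\theta(\tau_*)|^2\le(\tau-\tau_*)\,d\,\big(L(\tau_*)-L(\tau)\big)\le d^{1+c}\big(d^{-c_2}+Cd^{-1/2}\big)=o(d).$$
By continuity, $|\theta(\tau)-\theta^\circ|=o(\sqrt d)$ on all of $[\tau_*,d^c]$.

For $|g|\le m$, another application of Cauchy–Schwarz gives
$$|F-F^\circ|\le\sqrt2\,(|\theta|+|\theta^\circ|)\,|\theta-\theta^\circ|\,m=o(d)\,m.$$
By (6), (7) and Theorem 4.2(d), $|B|=O(\sqrt d)$. This proves part 2. Part 3 follows from Theorem 6.1 and a union bound over vertices.

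It remains to prove part 1. On the same interval $L=L^*+o(1)$, so $\langle\mathcal R\rangle=o(1)$ by (8). By strict convexity of $\ell$, the value $\mathcal R_x$ is bounded away from zero whenever $|\Delta_x^*|$ is bounded and $|\Delta_x-\Delta_x^*|$ is bounded away from zero. Since $\|\Delta^*\|\le C$, we get $\Delta_x-\Delta_x^*=o(1)$ on all but an $o(1)$ fraction of the revealed vertices.

By Theorem 4.2(b), the empirical law of $s\Delta^*$ tends to that of $2/\lambda+2G/\sqrt\lambda$, and its second moment is bounded. This gives the limits of both the accuracy and the loss. $\square$

## 7 FUTURE DIRECTIONS

For this architecture, success on a block model is not evidence that anything was learned from the communities of the training graph. A model trained on shuffled labels is a useful baseline whenever labels serve as inputs.

Our theorem covers a long but finite time window. We have not determined the limit $t\to\infty$, quantified the step size, or treated widths outside Assumption 2.1. It would also be interesting to treat more communities and deeper networks. The positivity in (5) holds for every even power of $\hat A$ but can fail for odd powers, which suggests that the parity of the depth matters.

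## A CONCENTRATION AND DECOMPOSITION OF OUTPUT

### A.1 Initialization

*Proof of Lemma 4.1.* The ratio $u_i(0)/\nu_i$ is uniform on $[-1,1]$ and independent of $\nu_i$. So the first two sums have means $3h$ and $3\kappa h$, and Markov's inequality applies. The other quantities are sums of $h$ i.i.d. terms of finite variance, whose means are $0$, $I/2$ and $1/2$ respectively. Chebyshev's inequality applies to them. $\square$

### A.2 The training data

*Proof of Theorem 4.2.* Note that $d/\log n\to\infty$. The variables $dm_y$ and $dg_y$ are sums of independent terms bounded by one. Their variances are $O(d)$, and their means are $\lambda d+O(1)$ and $0$. Bernstein's inequality and a union bound give (a). In the same way, all degrees are at most $2d$ with probability $1-o(1)$.

**Reduction to a tree.** Consider a Poisson($d$) Galton–Watson tree of depth two, labeled as in Assumption 2.1. The labeled depth-two explorations from two distinct vertices can be coupled with two independent such trees, with failure probability $d^{O(1)}/n$. Indeed, the explorations meet $O(d^2)$ vertices in mean square, any pair is adjacent with probability at most $2d/n$, and Le Cam's inequality compares each offspring law with Poisson($d$).

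Each function $f$ averaged below depends only on this exploration. It is bounded by $d^{O(1)}$ when the root and its neighbors have degree at most $2d$. Set $f$ to zero otherwise. With probability $1-o(1)$ this changes nothing in the graph. On the tree it changes the mean by $e^{-\Omega(d)}$, since $f$ has second moment $d^{O(1)}$.

Let $\mathbb E$ denote expectation on the tree, given that the root is revealed. By the coupling, $n^{-1}\sum_x|s_x|f(x)$ has variance at most $d^{O(1)}/n$, and its mean is within $d^{O(1)}/n$ of $\lambda\mathbb Ef$. Since $d=n^{o(1)}$, Chebyshev's inequality gives
$$\langle f\rangle=\mathbb Ef+O(d^{-3})$$
with probability $1-o(1)$, simultaneously for any $d^{O(1)}$ such functions with bounded means.

For (d) and (e), homogeneity reduces us to $|v|=1$, as $\psi_w=0$ when $v=0$. Since $|g|\le m$, the function $\psi_w$ is constant in $u$ on $u\ge1$ and on $u\le-1$. Define $k_w=\mathbb E\psi_w(m_y,g_y)$, where $y$ is a child of the root. When degrees are at most $2d$, the function $d(\Psi_w-k_w)$ is $O(d)$-Lipschitz in $u$. So a net of mesh $d^{-2}$ in $[-1,1]$ suffices. It remains to prove (b)–(e) on the tree.

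**Parts (b) and (c).** Let the root $o$ have label $\sigma$, and put $\mu=\lambda d/2$. A child $y$ has independent Poisson($\mu$) numbers $X_y,X_y'$ of children labeled $+1$ and $-1$. Thus
$$dg_y=\sigma+s_y+X_y-X_y',\qquad dm_y=1+|s_y|+X_y+X_y'.$$
Summing over the children of $o$,
$$\zeta=g_o+\sum_yg_y,\qquad\sqrt d\,\chi=m_o+\sum_ym_y-\lambda d,\qquad d\Psi_w=\psi_w(m_o,g_o)+\sum_y\psi_w(m_y,g_y).$$
The root's own term contributes $O(d^{-1/2})$ in $L^2$ to each of $\zeta$, $\chi$ and $d\Psi_w$.

Given $\sigma$, each sum over children is compound Poisson. Its mean is $d$ times the mean of a summand, and its variance is $d$ times the second moment of a summand. Conditionally on $\sigma$,
$$d\,\mathbb Eg_y=\sigma,\quad d\,\mathbb Eg_y^2\to\lambda,\quad\mathbb Em_y=\lambda+O(1/d),\quad\mathbb Em_y^2\to\lambda^2,\quad\mathbb Eg_ym_y=O(1/d).$$
Also $d\,\mathbb E(|g_y|^3+|m_y/\sqrt d|^3)=O(d^{-1/2})$. The Lyapunov central limit theorem gives (b).

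The variable $\chi$ is independent of $\sigma$, and $\mathbb E\sigma\zeta=1+1/d$. This gives (c).

**Part (d).** We have $\mathbb E\psi_w^2\le\mathbb Eg_y^2=O(1/d)$. This bounds $k_w$, and shows that $\sum_y\psi_w$ has conditional variance $O(1)$. Flipping $\sigma$ fixes $m_y$ and changes $g_y$ by $2/d$. So the conditional mean of $\sum_y\psi_w$ is within $1$ of $dk_w$, and (d) follows.

**Part (e).** We show that $\Delta^*$ is nearly the posterior log-odds of the root's label. Let $t_y^+=X_y+\mathbb 1[\sigma=1]$ and $t_y^-=X_y'+\mathbb 1[\sigma=-1]$. Let $\mathcal F$ be generated by the number of children and the triples $(s_y,t_y^+,t_y^-)$. Since $\mathbb P[X_y+1=k]=(k/\mu)\,\mathbb P[X_y=k]$, Bayes' rule gives
$$\mathbb E[\sigma\mid\mathcal F]=\tanh(\Lambda/2),\qquad\Lambda=\sum_y\log(t_y^+/t_y^-)\in[-\infty,\infty].$$

Define $j(k)=\log(k/\mu)-(k-\mu)/\mu$ for $k\ge\mu/2$, and $j(k)=j(\mu/2)$ for smaller $k$. Then $|j'(k)|\le2|k-\mu|/\mu^2$ and $|j(k)|\le(k-\mu)^2/\mu^2$. Outside an event of probability $e^{-\Omega(d)}$,
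$$\Lambda=\frac2\lambda\Big(\zeta-g_o-\frac1d\sum_ys_y\Big)+\sum_y\big(j(t_y^+)-j(t_y^-)\big).$$
Given $\sigma$, a summand of the last sum has mean $\pm\mathbb E[j(X_y+1)-j(X_y)]=O(d^{-3/2})$ and second moment $O(d^{-2})$. That sum is therefore $O(d^{-1/2})$ in $L^2$, as are $g_o$ and $d^{-1}\sum_ys_y$. Hence
$$2r^*=\sigma-\mathbb E[\sigma\mid\mathcal F]+O_{L^2}(d^{-1/2}).$$

Each of $1,\chi,\zeta$ and $d(\Psi_w-k_w)$ is bounded in $L^2$, and is $\mathcal F$-measurable once the root's own term is removed. Its correlation with $r^*$ is therefore $O(d^{-1/2})$. $\square$

### A.3 The loss

By Theorem 4.2(b), each of the eight sets
$$\{s=\pm1,\ \pm\chi\in[1,2],\ \pm\zeta\in[1,2]\}\tag{11}$$
contains at least a fraction $c_\lambda>0$ of the revealed vertices.

*Proof of Corollary 4.3.* Put $\varrho=|B'|+|S|/\sqrt d$. On one of the sets (11) we have $|B'+S\chi/\sqrt d|\ge\varrho$. Since $\ell$ is 1-Lipschitz, (2), (6) and Theorem 4.2(c) give
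$$L-\log2\ge c\min(\varrho,\varrho^2)-\varrho/d-C|\theta|^2/d.$$
Both bounds in (7) follow, using $|\theta|^2+h=O(d)$.

In particular $\varrho=O(1)$. So (6) and Theorem 4.2(e) give $\langle r^*(\Delta-\Delta^*)\rangle=O(d^{-1/2})$, which is (8). Convexity gives $\mathcal R\ge0$. Applied to the zero network, (8) gives $L^*\le\log2+O(d^{-1/2})$. So the lower bound $L\ge L^*-O(d^{-1/2})$ also holds for networks with $L>\log2$.

At initialization, the optimal bias does at least as well as the choice $B'=0$. By Lemma 4.1 and $\log\cosh y\le y^2/2$, that choice has loss at most $\log2+Ch/d$. By (4), the loss never increases. $\square$

*Proof of Corollary 4.4.* Given $\eta$, choose a set in (11) on which $\eta_0$, $\eta_1\chi$ and $\eta_2\zeta$ have a common sign and $s$ has the opposite sign. There $|\eta_0+\eta_1\chi+\eta_2\zeta|\ge|\eta|$, and each vertex has loss at least $|\eta|$.

Apply the same choice to a unit direction. It bounds the second derivative of $\mathcal L$ at $\eta$ in that direction from below by $c_\lambda\min_{|y|\le3|\eta|}\ell''(y)$. The gradient bound is Theorem 4.2(e). $\square$

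## B DYNAMICS OF PARAMETERS

We prove Theorem 5.1 by a continuity argument. Put
$$J=\kappa^{-1/10}=d^{\iota/40},\qquad M=\sqrt{h(1+V^2)/d},\qquad C_0=\sqrt{2/c_\lambda}.$$
Suppose that on an interval $[0,T]$,

- (H1) $M\le C_0$;
- (H2) $|U|\le\kappa^{3/2}$;
- (H3) $|\theta_i|\le J\gamma\nu_i$ for all $i$;
- (H4) $\int_0^T(|P|+|Q|)\le J$.

All four inequalities are strict at $T=0$. We show that they remain strict up to a time $\tau_*$ defined in B.3. No constant below depends on $T$.

From (H1), (H2) and Assumption 2.1,
$$M^2\le h\gamma^2/d\le2M^2,\qquad\omega\gamma\le C\kappa^2,\qquad h^{-1/2}\le\kappa^2.\tag{12}$$

### B.1 Activation patterns

Let $(u,v,z)$ solve (9) on a subinterval of $[0,T]$, with norm at most $H\gamma$ for a constant $H$. Since $\dot U=Q\gamma$, we have $\dot u=(z/\gamma)\dot U$. Also $|\dot\gamma|\le(|P|+|Q|)\gamma$, so
$$\Big|\frac{\mathrm d}{\mathrm d\tau}\frac z\gamma\Big|\le2H(|P|+|Q|).$$
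Integrating by parts and using (H2) and (H4), the change in $u$ over the subinterval is at most
$$2\kappa^{3/2}H(1+J)\le4\kappa^{7/5}H.\tag{13}$$

**Linear and silent neurons.** Apply (13) to the columns of $R$. The first row of $R$ is then $(1,0,0)+O(\kappa^{7/5})$. Put $\hat\theta_i=R\theta_i(0)$. For a linear neuron, (12) gives $\hat u_i\ge\kappa\nu_i/2>\omega|\hat v_i|$ throughout $[0,T]$.

Until $\theta_i$ first leaves the region $u>\omega|v|$, it solves (9) and equals $\hat\theta_i$. Hence it never leaves, and $\theta_i=\hat\theta_i$ on $[0,T]$. Silent neurons start in the region $u<-\omega|v|$ and never move.

**Marginal neurons.** We claim that
$$u_i\le2\kappa\nu_i,\qquad|\hat u_i|\le2\kappa\nu_i.\tag{14}$$
The second bound follows from the first row of $R$.

For the first, note that $u_i\le\kappa\nu_i$ at time zero. By (12) and (H3), the same holds whenever $u_i\le\omega|v_i|$. On an interval where $u_i>\omega|v_i|$, the neuron solves (9). There (13), with $H=J\nu_i$, bounds the change in $u_i$ by $4\kappa^{13/10}\nu_i\le\kappa\nu_i$. This proves (14).

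Lemma 4.1 and (H3) now give
$$\sum_{\rm marginal}|\theta_i|^2\le C\kappa^{4/5}h\gamma^2,\qquad|\theta|^2\le Ch\gamma^2=O(d).\tag{15}$$
So Corollary 4.3 applies, and yields
$$|S|\le C\sqrt h\,\gamma,\qquad\|\Delta\|\le CM,\qquad d\,\big(L(0)-L(\tau)\big)\le Ch\gamma(\tau)^2.\tag{16}$$

### B.2 Improving (H1) and (H2)

By Lemma 4.1 and (10), and because the first row of $R$ is bounded,
$$\sum_{I_+}\hat z_i\hat u_i=hU\gamma+O(\sqrt h\,\gamma),\qquad\sum_{I_+}\hat z_i\hat v_i=hV\gamma+O(\sqrt h\,\gamma^2),$$
$$\sum_{I_+}\hat z_i^2=h(\gamma^2-\tfrac12)+O(\sqrt h\,\gamma^2).\tag{17}$$
Removing the marginal indices changes the last two sums by $O(\kappa h\gamma^2)$.

The first sum differs from $S$ only through marginal neurons. By (14) and (H3), the difference is $O(J\kappa^2h\gamma)$. Together with (16), this gives
$$|U|\le C(h^{-1/2}+J\kappa^2)\le C\kappa^{19/10}.$$
So (H2) is strict.

Linear neurons have $\Psi_{w_i}=v_i\zeta/d$, and silent neurons have $\Psi_{w_i}=0$. Apply Theorem 4.2(d) and (15) to the marginal ones. We obtain $\eta=\eta(\tau)\in\mathbb R^3$ with
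$$\|\Delta-\eta_0-\eta_1\chi-\eta_2\zeta\|\le C\kappa^{4/5},\qquad\eta_2=\frac1d\sum_{\rm linear}z_iv_i=\frac{hV\gamma}d+o(1).\tag{18}$$
Hence $\mathcal L(\eta)\le L(0)+o(1)\le1$, and Corollary 4.4 gives $|\eta|\le1/c_\lambda$. Therefore
$$M^2\le h/d+h|V|\gamma/d\le1/c_\lambda+o(1).$$
So (H1) is strict.

### B.3 Improving (H3) and (H4)

Note that $M\ge d^{-1/2}$. By (2), (16) and Theorem 4.2(b, c), there is a constant $C_1$ with $|P-\frac12|\le C_1M$.

Let $\rho=\operatorname{arsinh}V$, so that $M=\sqrt{h/d}\,\cosh\rho$. We have $\dot\rho=P\gamma/\cosh\rho$ and $1\le\gamma/\cosh\rho\le2$. Therefore
$$\dot\rho\ge\tfrac12-2C_1M.\tag{19}$$

Put $M_0=\min\{1/2,\,1/(8C_1)\}$, and let $\tau_1$ be the first time at which $M=M_0$. Initially $M=o(1)$. Up to time $\min(T,\tau_1)$ we have $\dot\rho\ge1/4$, and consequently
$$\min(T,\tau_1)\le2\log d,\qquad\int_0^{\min(T,\tau_1)}M\le4\int_0^{\min(T,\tau_1)} M\dot\rho\le4M_0.$$
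By (19), $\rho$ cannot later fall below $\rho(\tau_1)$. So $M\ge M_0$ on $[\tau_1,T]$.

Define $\tau_*=\tau_1+c_1\log d$, with $c_1\in(0,1]$ chosen below, and assume $T\le\tau_*$. Then
$$T\le3\log d,\qquad\int_0^TM\le2+C_0c_1\log d.\tag{20}$$

**Growth of marginal neurons.** Since $\langle r\rangle=0$,
$$\dot z_i=Q\phi(u_i)+d\langle r(\Psi_{w_i}-k_{w_i})\rangle.$$
Identity (5) shows that no neuron hears a stronger echo than a linear one:
$$d\,|\langle s\Psi_w\rangle|\le\frac dN\sum_y|g_y|\cdot|v||g_y|=|v|\langle s\zeta\rangle.$$
Combining this with (2), (14), (16) and Theorem 4.2(c, d), a marginal neuron satisfies
$$|\dot z_i|\le2\kappa\nu_i|Q|+(\tfrac12+CM)|v_i|.$$

Let $Y_i=(z_i^2+\nu_i^2)^{1/2}$. By (4), $|w_i|\le Y_i$. Grönwall's inequality and (H4) give
$$Y_i(\tau)\le C\nu_i\exp\Big(\frac\tau2+C\int_0^\tau M\Big).$$
By (19), $\gamma\ge\frac12\exp(\tau/2-2C_1\int_0^\tau M)$. Using (20),
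$$|\theta_i|\le\sqrt2\,Y_i\le C\,d^{Cc_1}\gamma\nu_i,$$
where $C$ does not depend on $c_1$. Choose $c_1$ with $Cc_1\le\iota/80$. Then (H3) is strict for marginal neurons. For the other neurons it is strict by B.1.

**Total forcing.** A linear neuron has $|\dot w_i|^2=(P^2+Q^2)z_i^2$. By (17), $\sum_{\rm linear}z_i^2\ge h\gamma^2/3$. So (4) gives
$$-\dot L\ge\frac{h\gamma^2}{3d}(P^2+Q^2).\tag{21}$$

Put $E(\tau)=1+\int_0^\tau(P^2+Q^2)\gamma^2$. By (16) and (21), $E\le C\gamma^2$. Hence $P^2+Q^2\le C\dot E/E$, and
$$\int_0^T(P^2+Q^2)\le C\log E(T)\le C\log d.$$
By Cauchy–Schwarz and (20), $\int_0^T(|P|+|Q|)\le C\log d<J$. So (H4) is strict.

By continuity, (H1)–(H4) hold on $[0,\tau_*]$, and $\tau_*\le3\log d$. Part (a) of Theorem 5.1 follows from B.1.

### B.4 Convergence

By (18), the residual of $\eta_0+\eta_1\chi+\eta_2\zeta$ is within $C\kappa^{4/5}$ of $r$ in norm. Thus
$$\nabla\mathcal L(\eta)=-(0,\ Q/\sqrt d,\ P)+O(\kappa^{4/5}).$$
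Since $\eta$ is bounded, strong convexity gives
$$L-L^*\le\mathcal L(\eta)-\mathcal L(\eta^*)+C\kappa^{4/5}\le C(P^2+Q^2)+C\kappa^{4/5}.$$
On $[\tau_1,\tau_*]$ we have $h\gamma^2/d\ge M_0^2$. So (21) gives $\dot L\le-c\,(L-L^*-C\kappa^{4/5})$ there. The interval has length $c_1\log d$, which proves part (c).

At time $\tau_*$ we now have $\mathcal L(\eta)\le\mathcal L(\eta^*)+o(1)$. Corollary 4.4 forces $\eta\to\eta^*$, so $hV\gamma/d\to2/\lambda$ by (18). Since $h=o(d)$ and $U=o(1)$, it follows that
$$V\to+\infty,\qquad\gamma-V\to0,\qquad h\gamma^2/d\to2/\lambda.$$

The first row of $R$ is $(1,0,0)+o(1)$ by B.1. The identity $R\Sigma R^\top=\Sigma$ gives
$$R_{11}R_{31}+R_{12}R_{32}=U\gamma,\qquad R_{31}^2+R_{32}^2=\gamma^2-1.$$
Hence $R_{31}=o(\gamma)$ and $|R_{32}|=(1+o(1))\gamma$. By the formula for $RR^\top$ in (10), the second and third rows are at squared distance $2(\gamma-V)^2=o(1)$. This proves part (b). $\square$

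## C LEARNING GUARANTEE

*Proof of Theorem 6.1.* Constants here depend only on $a,b,\lambda'$, and $\epsilon$ is fixed as $n'\to\infty$. Put $\mathcal I=\frac12(\sqrt a-\sqrt b)^2$. The hypothesis is symmetric in the two classes, so consider an unrevealed vertex $x$ in community $+$.

Let $f=s-\epsilon|s|$. By (1), $\Delta_x\ge K\big((\hat A^2f)_x-\epsilon\big)$. So $\Delta_x\le0$ implies
$$Z:=\big((A+I)^2f\big)_x\le C\epsilon D^2.$$

Let $\mathcal N$ be the set of neighbors of $x$, with $N_+$ and $N_-$ members in the two communities. Outside an event of probability $O(e^{-(\mathcal I+1)D})$, Chernoff bounds give $|\mathcal N|\le CD$, and each community has within $\epsilon n'$ of $\lambda'n'/2$ revealed vertices. Condition on such $\mathcal N$ and $s$. Then
$$Z=\sum_{y\in\mathcal N}\ \sum_{k\ne x,y}A_{yk}f_k+O(D).$$

The double sum is a linear combination of independent edge indicators, with coefficients at most $4$ in absolute value. Its variance is $O(D^2)$, and its mean is
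$$\tfrac12\lambda'(a-b)D\,(N_+-N_-)+O(\epsilon D^2).$$
By Bernstein's inequality, it deviates from this mean by more than $\epsilon D^2$ with probability at most $2e^{-c\epsilon^2D^2}=o(e^{-\mathcal ID})$.

Let $\upsilon=\frac12\log(a/b)$, which has the sign of $a-b$. Outside the exceptional events, an error implies $\upsilon(N_+-N_-)\le C\epsilon D$. Without conditioning, $N_+$ and $N_-$ are independent binomials with means $aD/2+o(1)$ and $bD/2$. Hence
$$\mathbb E\,e^{-\upsilon(N_+-N_-)}\le\exp\Big(\frac{aD}2(e^{-\upsilon}-1)+\frac{bD}2(e^{\upsilon}-1)+o(1)\Big)=e^{-\mathcal ID+o(1)}.$$
Markov's inequality completes the proof. $\square$

*Proof of Proposition 2.3.* Negate the withheld labels, the initial bias and every $z_i(0)$. This preserves the joint law of the data and the initialization, provided the initial bias has a symmetric law, as in Lu (2022). It leaves the input $X$ unchanged.

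Negating the targets and $(z,B)$ negates both $\Delta$ and $r$. By (3), the updates of $u$ and $v$ are then unchanged, while those of $z$ and $B$ change sign. By induction, the trained network is replaced by its negative. So every test logit has a symmetric distribution, conditionally on the test problem. $\square$
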